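# Sharp Entropy Bounds for Convex Combinations of Arbitrary Kernel Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the entropy numbers of a linear programming machine on $m$ points are determined, up to a logarithmic factor, by the eigenvalues of the integral operator of its kernel, maximized over probability measures. The kernel need only be bounded and symmetric. The largest possible factor has order exactly $(\ln m)^{3/2}/\sqrt{\ln\ln m}$. For positive semidefinite kernels it has order exactly $\ln m$. The results contain the bounds of Smola, Williamson and Schölkopf up to an absolute constant. For Lipschitz kernels they give two-sided estimates for the whole hypothesis class in the uniform norm.

## 1 Introduction

Smola, Williamson and Schölkopf [15] bounded the capacity of linear programming machines. These select a function

$$f(x)=\sum_j\alpha_jk(x,z_j)\quad\text{with}\quad\sum_j|\alpha_j|\le\Lambda. \tag{1}$$

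By homogeneity we take $\Lambda=1$ and call the resulting class $\mathcal F$. Let $E_n(m,M)$ be the worst case radius needed to cover such expansions by $2^n$ balls in $\ell_\infty^m$, when there are $m$ sample points and $M$ available centres $z_j$. The case $M=m$ includes expansions on the sample, and $M=\infty$ corresponds to all of $\mathcal F$.

Theorem 7 of [15] starts from an eigenfunction expansion $k(x,z)=\sum_j\lambda_j\phi_j(x)\phi_j(z)$ with $|\phi_j|\le C_k$, and from a diagonal operator $A$ on $\ell_2$ with $C_k^2\sum_j|\lambda_j|/A_{jj}^2=1$. With a misprinted exponent of the logarithm corrected, its main inequality is

$$E_{n+t}(m,\infty)\le C\sqrt{\frac{\ln(1+m/n)}{n}}\;e_t(A^2), \tag{2}$$

where $e_t$ is the dyadic entropy number. This requires summable eigenvalues and uniformly bounded eigenfunctions, and the latter can fail even for smooth kernels [19]. No lower bound accompanies (2), and it can be too large by a factor close to $\sqrt n$.

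We replace $A$ by a quantity defined for every bounded symmetric kernel. Let $\lambda_j(\mu)$ be the eigenvalues of the integral operator on $L_2(\mu)$, ordered by decreasing modulus and padded with zeros. Put

$$g_r:=\sup_\mu|\lambda_1(\mu)\cdots\lambda_r(\mu)|^{1/r},\qquad \omega(L):=\frac{L^{3/2}}{\sqrt{1+\ln L}}, \tag{3}$$

where $\mu$ ranges over finitely supported probability measures. Our main result, Theorem 10, gives

$$\max_{r\le m}2^{-n/r}g_r\;\le\;E_n(m,m)\;\le\;C\max_{r\le m}2^{-n/r}g_r\,\omega\Big(\ln\frac{em}{r}\Big). \tag{4}$$

The order of $\omega$ is optimal. For positive semidefinite kernels $\omega(L)$ can be replaced by $L$, and there is a version for every $M\le\infty$ which implies (2).

The form of (4) is that of the Gordon–König–Schütt formula for diagonal operators [3]. The closest work on learning is by Steinwart [16], who treats hulls of finitely many feature vectors dominated by a fixed Lorentz sequence. For kernels this again amounts to a condition on the eigenfunctions. Upper bounds from the spectrum of the design matrix appear in [14]. For positive semidefinite kernels, Takhanov [17] compares worst case eigenvalues with Kolmogorov widths, and Karvonen and Santin [5] bound kernel determinants by entropy numbers.

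For general operators, determinants were related to entropy and volume in [9]. Ullrich [18] showed that approximation numbers exceed Hilbert numbers by at most a factor of order $n$. That factor is attained from $\ell_1$ to $\ell_\infty$, so linear approximation cannot give (4). Bounds through the fat-shattering dimension [12] are tight up to logarithms, but they are not spectral. To our knowledge neither (4) nor the rate $\omega$ has appeared before.

Section 2 collects tools concerning determinants. Section 3 contains the main work, a covering bound for matrices with small minors. Section 4 shows that $\omega$ is needed, and Section 5 proves the main theorem and compares it with (2).

## 2 Basic Tools

The letters $C,c$ denote positive absolute constants that may change from line to line, and $B_p$ is the unit ball of $\ell_p$. For an $m\times M$ matrix $K$, let $\mathcal N(\epsilon,K)$ be the least number of $\ell_\infty^m$ balls of radius $\epsilon$ covering $KB_1$. Put $e_n(K):=\inf\{\epsilon:\mathcal N(\epsilon,K)\le2^n\}$. Entropy numbers of other operators and sets are defined in the same way.

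Throughout, $k$ is a bounded symmetric kernel on a set $\mathcal X$. Formally, $E_n(m,M)$ is the supremum of $e_n(K)$ over all $m\times M$ matrices $K=(k(x_i,z_j))$, and $E_n(m,\infty):=\sup_ME_n(m,M)$. Since bounded subsets of $\mathbb R^m$ are totally bounded, the latter is the worst case entropy number of $\mathcal F$ on $m$ points.

For $1\le r\le m$ write

$$L_m(r):=\ln(em/r),\qquad\theta_m(r):=\min\{1,\sqrt{L_m(r)/r}\},\qquad\theta_\infty(r):=1.$$

The function $\omega$ is increasing on $[1,\infty)$ and $\omega(L)\ge L$. For $r\le n\le m$ one has $L_m(r)\le(n/r)L_m(n)$, whence

$$\theta_m(r)\le\tfrac nr\,\theta_m(n),\qquad\omega(L_m(r))\le(\tfrac nr)^{3/2}\omega(L_m(n)). \tag{5}$$

The only entropy estimate that our upper bounds take from the literature is the following.

**Proposition 1 (Maurey–Carl [1, 2])** *Let $\mathcal H$ be a Hilbert space, and let $V:\ell_1^m\to\mathcal H$ and $U:\mathcal H\to\ell_\infty^m$ have norm at most one. Then $e_s(V),e_s(U)\le C\theta_m(s)$ for $1\le s\le m$.*

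Let $D_r(K)$ be the largest modulus of an $r\times r$ minor of $K$, with $D_0=1$ and $D_r=0$ if there is no such minor. Let $D_r(k)$ be its supremum over all kernel matrices. Put

$$\Pi_s(K,t):=\max_{0\le r\le s}D_r(K)/t^r.$$

Thus $\Pi_s(K,t)=1$ means that $D_r(K)\le t^r$ for all $r\le s$. For weights $p_i$ we write $p_I=\prod_{i\in I}p_i$, so that $\sum_{|I|=r}p_I\le(\sum_ip_i)^r/r!$. The next comparison is a standard use of the Cauchy–Binet formula (cf. [8]).

**Proposition 2 (Minors and eigenvalues)** $\;r!\,g_r^r\le D_r(k)\le(2rg_r)^r$.

**Proof** For $\mu=\sum p_i\delta_{y_i}$ the operator has the matrix $(\sqrt{p_ip_j}\,k(y_i,y_j))$. The number $(\lambda_1\cdots\lambda_r)^2$ is at most the sum of the squares of its $r\times r$ minors. This sum is at most $D_r(k)^2\sum_{I,J}p_Ip_J\le(D_r(k)/r!)^2$.

Conversely, an $r\times r$ kernel determinant involves at most $2r$ points. Take $\mu$ uniform on these, and use that a minor of order $r$ is bounded by the product of the $r$ largest singular values. ∎

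The next proof uses the extremal design of Kiefer and Wolfowitz [6].

**Proposition 3 (Matrices of low rank)** *Let $H$ be an $m\times M$ matrix of rank at most $s$, where $1\le s\le\min(m,M)$. For every $t>0$,*

$$\mathcal N\big(Ct\,\theta_m(s)\theta_M(s),H\big)\le C^s\,\Pi_s(H,t).$$

**Proof** Let $r\ge1$ be the rank and let $Z=H_{IJ}$ be an $r\times r$ submatrix with largest $|\det Z|$. Then $H=P^TZQ$, where $P^T=H_{\cdot J}Z^{-1}$ and $Q=Z^{-1}H_{I\cdot}$. Both $P$ and $Q$ contain the identity matrix, and their $r\times r$ minors are at most one in modulus.

Let $Q_j$ be the columns of $Q$. Choose a probability vector $p$ maximizing the determinant of $\Gamma=\mathrm{Id}+r\sum_jp_jQ_jQ_j^T$. The first order condition gives, for every $j$,

$$Q_j^T\Gamma^{-1}Q_j\le\sum_ip_iQ_i^T\Gamma^{-1}Q_i=r^{-1}\operatorname{tr}(\mathrm{Id}-\Gamma^{-1})\le1.$$

Moreover $\Gamma$ is a nonnegative combination of the $Q_jQ_j^T$ of total weight $2r$. By Cauchy–Binet, $\det\Gamma\le(2r)^r/r!\le(2e)^r$. Construct $\Gamma'$ from $P$ likewise. Then

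$$H=UYV,\qquad U=P^T\Gamma'^{-1/2},\quad Y=\Gamma'^{1/2}Z\Gamma^{1/2},\quad V=\Gamma^{-1/2}Q,$$

and Proposition 1 applies to $U$ and $V$.

All eigenvalues of $\Gamma$ and $\Gamma'$ are at least one. Hence the singular values satisfy

$$\prod_{i\le j}\sigma_i(Y)\le(2e)^r\prod_{i\le j}\sigma_i(Z)\le(2e)^r\binom rjD_j(H).$$

Let $j$ be the number of $\sigma_i(Y)$ exceeding $t$. Comparing volumes in the span of the $j$ longest axes, we cover $YB_2$ by $3^j\prod_{i\le j}(\sigma_i(Y)/t)\le C^r\Pi_s(H,t)$ Euclidean balls of radius $2t$. Now compose the covers for $V$, $Y$ and $U$. ∎

To split off a part of low rank we use a submatrix of maximal volume, as in [4].

**Proposition 4 (Splitting)** *Suppose that the maximum defining $\Pi_{2s}(K,t)$ is attained at some $r\le s$. Then $K=H+R$, where $R=WK$ for a square matrix $W$, and*

$$\operatorname{rank}H\le s,\qquad\Pi_s(R,t)=1,\qquad\Pi_s(H,t)\le4^s\Pi_s(K,t).$$

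*If $K$ is positive semidefinite, $R$ can be taken positive semidefinite.*

**Proof** If $r=0$, take $H=0$. Otherwise choose $I,J$ with $|\det K_{IJ}|=D_r(K)$ and set $H=K_{\cdot J}K_{IJ}^{-1}K_{I\cdot}$. Then $R=K-H$ has the form $WK$ and vanishes on the rows $I$ and the columns $J$. Schur's determinant formula gives $D_j(R)\le D_{r+j}(K)/D_r(K)\le t^j$ for $j\le s$. Expanding a minor of $K-R$ gives

$$D_j(H)\le\sum_i\binom ji^2D_i(K)D_{j-i}(R)\le4^jt^j\,\Pi_s(K,t).$$

If $K$ is positive semidefinite, then $(\det K_{IJ})^2\le\det K_{II}\det K_{JJ}$. So we may take $I=J$, and the Schur complement is positive semidefinite. ∎

## 3 Bounds for Matrices with Small Minors

In this section $R$ is an $m\times m$ matrix with $\Pi_s(R,1)=1$, where $1\le s\le m$. We put $L:=L_m(s)$ and $\gamma:=1/100$.

A support of size about $s/L$ can be described with $O(s)$ bits. We therefore remove centres from an expansion until only that many remain. The use of partial colourings for this purpose is known, see [10], and on its own it leads to an error of order $L^{3/2}/s$. To gain the further factor $\sqrt{\ln L}$, we make the rows essentially sparse and prove a colouring bound that exploits sparsity.

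The colouring is obtained by projection onto a convex set, an idea of Rothvoss [11].

**Proposition 5 (Partial colouring of sparse vectors)** *Let $N\le m$, $h>0$, and let $F\subset\mathbb R^N$ be a subspace of dimension at most $\gamma N$. For $i\le m$ let $a_i,w_i\in\mathbb R^N$ be within Euclidean distances $\delta$ and $\eta$ of $F$, respectively. Suppose each $a_i$ has at most $h$ nonzero entries. Then some $\chi\in[-1,1]^N\cap F^\perp$ has at least $\gamma N$ entries $\pm1$ and satisfies*

$$|\langle a_i+w_i,\chi\rangle|\le C\big(\delta\sqrt h+\eta\sqrt{L_m(N)}\big)\quad\text{for all }i.$$

**Proof** Put $L'=L_m(N)$ and $z=\gamma^2N/L'$. Let $\mathcal V$ be the family of subspaces spanned by $F$, by $\lfloor2\gamma N\rfloor$ coordinate vectors and by $\lfloor z\rfloor$ of the $w_i$. Their dimensions are at most $4\gamma N$. Since $\ln(em/z)\le2L'/\gamma$,

$$|\mathcal V|\le(e/2\gamma)^{2\gamma N}(em/z)^z\le(e^2/2\gamma)^{2\gamma N}.$$

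The unit ball of each member has a $1/4$-net with at most $9^{4\gamma N}$ points. Thus the points of $B_2$ within distance $1/2$ of some member fill at most a fraction $|\mathcal V|\,9^{4\gamma N}(3/4)^N<1$ of its volume. Rescaling, we find $y$ with $\|y\|_2\le4\sqrt N$ whose distance from every member of $\mathcal V$ exceeds $2\sqrt N$.

Let $C_0=12/\gamma$. Let $\chi$ be the point nearest to $y$ in the polytope

$$\{\chi\in[-1,1]^N\cap F^\perp:\ |\langle a_i,\chi\rangle|\le C_0\delta\sqrt h,\ \ |\langle w_i,\chi\rangle|\le C_0\eta\sqrt{L'}\ \text{ for all }i\}.$$

The vector $y-\chi$ lies in the normal cone at $\chi$, so

$$y-\chi=f+\zeta+\sum_i\beta_ia_i+\sum_i\beta_i'w_i.$$

Here $f\in F$, the vector $\zeta$ is supported on $\{j:|\chi_j|=1\}$, and only active constraints have nonzero multipliers, with matching signs. Taking the inner product with $\chi$ gives

$$\|\zeta\|_1+C_0\delta\sqrt h\,\|\beta\|_1+C_0\eta\sqrt{L'}\,\|\beta'\|_1=\langle y-\chi,\chi\rangle\le\|y\|_2^2/4\le4N. \tag{6}$$

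We now use Maurey's sampling argument. For any real $u>0$, a combination $\sum\beta_iv_i$ with $\|v_i\|_2\le\delta$ lies within $\delta\|\beta\|_1\sqrt{2/u}$ of the span of at most $u$ of the $v_i$. Indeed, one averages $\lfloor u\rfloor$ independent samples, or takes zero if $u<1$.

Apply this modulo $F$, to the $a_i$ with $u=\gamma N/h$ and to the $w_i$ with $u=z$. By (6), each of the two errors is at most $\sqrt N/2$. The selected $a_i$ occupy at most $\gamma N$ coordinates. If $\zeta$ had at most $\gamma N$ nonzero entries, $y$ would be within $\|\chi\|_2+\sqrt N\le2\sqrt N$ of a member of $\mathcal V$. This contradicts the choice of $y$. ∎

In the next two propositions we assume $L_0\le L<s$, where $L_0$ is a sufficiently large absolute constant. Note that $L_m(N)\le2L$ whenever $N\ge s/L$.

**Proposition 6 (Removing centres)** *Let $\alpha\in B_1$ have exactly $\ell\ge4s/(\gamma L)$ nonzero entries. Let $S$ index the $\lceil\ell/2\rceil$ smallest of these in modulus, and let $S'\subset S$ satisfy $|S'|\ge|S|/2$. Let $R'$ be an $m\times m$ matrix with $\Pi_b(R',e)=1$, where $b\ge1$. Then there is $\alpha'\in B_1$ with at most $(1-\gamma/8)\ell$ nonzero entries such that $\|\alpha-\alpha'\|_1\le1$ and*

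$$\|R'(\alpha-\alpha')\|_\infty\le C\ell^{-1}\big(1+\sqrt{\ell/b}\big)\sqrt L. \tag{7}$$

*If $h>0$ and $\sum_{j\in S'}\min\{1,L(R'_{ij})^2\}\le h$ for all $i$, one can achieve instead*

$$\|R'(\alpha-\alpha')\|_\infty\le C\ell^{-1}\big(1+\sqrt{\ell/b}+\sqrt{h/L}\big)\sqrt h. \tag{8}$$

**Proof** Put $N=|S'|\ge\ell/4$ and $v_i=(\frac\ell2\alpha_jR'_{ij})_{j\in S'}$. Since $|\alpha_j|\le2/\ell$ on $S$, the matrix with rows $v_i$ obeys the same bounds on minors as $R'$.

Let $r=\min\{b,\lfloor\gamma N\rfloor\}\ge1$. Choose $r$ rows in succession, each as far as possible from the span of the earlier ones. These distances are nonincreasing. Their product is the square root of a Gram determinant, hence at most $\binom Nr^{1/2}e^r$. So every $v_i$ is within

$$\delta_0:=e\sqrt{eN/r}\le C(1+\sqrt{\ell/b})$$

of the span of the first $r-1$ chosen rows. Let $F$ be spanned by these rows and by $(|\alpha_j|)_{j\in S'}$.

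For (7), apply Proposition 5 with $a_i=0$, $w_i=v_i$, $\delta=0$ and $\eta=\delta_0$. For (8), let $a_i$ keep the entries of $v_i$ with $L(R'_{ij})^2\ge1$, of which there are at most $h$. The remainder $w_i$ has norm at most $\eta=\sqrt{h/L}$, and we can take $\delta=\delta_0+\eta$.

After changing the sign of $\chi$ if necessary, at least $\gamma N/2\ge\gamma\ell/8$ of its entries equal $-1$. Set $\alpha'_j=(1+\chi_j)\alpha_j$ on $S'$ and $\alpha_j'=\alpha_j$ elsewhere. Then $\|\alpha-\alpha'\|_1\le1$, and $\chi\perp F$ gives $\|\alpha'\|_1=\|\alpha\|_1$. Finally, $\|R'(\alpha-\alpha')\|_\infty=\frac2\ell\max_i|\langle v_i,\chi\rangle|$. ∎

Next we show that a short list of low rank corrections makes (8) applicable to every support. The counting is in the spirit of the container method [7], with a multiplicative update of weights.

**Proposition 7 (Making the rows sparse)** *Let $b$ be an integer with $s/L\le b\le s/2$. There is a list of at most $C^b$ decompositions $R=H+R'$, each satisfying*

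$$\mathcal N(CL/b,H)\le C^b,\qquad\Pi_b(R',e)=1, \tag{9}$$

*with the following property. For every set $S$ of at least $s/L$ columns there are a decomposition in the list and $S'\subset S$ with $|S'|\ge|S|/2$ such that*

$$\sum_{j\in S'}\min\{1,L(R'_{ij})^2\}\le\frac{4|S|L^2}{b\ln L}\quad\text{for all }i. \tag{10}$$

**Proof** Put $p=\lfloor b\ln L/L^2\rfloor$. If $p=0$, take $H=0$ and $S'=S$. Assume $p\ge1$.

We first attach to each probability vector $q$ on the columns a decomposition satisfying (9) and

$$\sum_jq_j(R'_{ij})^2\le30/b\quad\text{for all }i. \tag{11}$$

Let the columns of $Y$ form a finite $1/2$-net of the unit sphere of $\mathbb R^m$. Consider the enlarged matrix

$$\tilde R=\big[\,R,\ \sqrt b\,R\operatorname{diag}(\sqrt{q_j})\,Y\,\big].$$

Take a minor of order at most $s$ that uses $u$ new columns, arising from a submatrix $Y'$ of $Y$. By multilinearity, Cauchy–Schwarz and Cauchy–Binet, its modulus is at most

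$$b^{u/2}\sum_{|J|=u}\sqrt{q_J}\,|\det Y'_{J\cdot}|\le(b^u/u!)^{1/2}\det(Y'^TY')^{1/2}\le e^{b/2}.$$

Hence the maximum defining $\Pi_{2b}(\tilde R,e)$ is attained at an order at most $b$. Proposition 4 gives $\tilde R=\tilde H+W\tilde R$. Put $R'=WR$ and $H=R-R'$. These are submatrices of $W\tilde R$ and $\tilde H$, so (9) follows from Propositions 4 and 3. All entries of $W\tilde R$ are at most $e$ in modulus. Applied to the new columns, this bounds the left side of (11) by $4e^2/b\le30/b$.

We now define the list. Given $q$ with positive entries, write $\psi_{ij}=\min\{1,L(R'_{ij})^2\}$ for its decomposition. For a multiset $I$ of at most $p$ rows let $T_I=\{j:\sum_{i\in I}\psi_{ij}>1\}$. By (11),

$$q(T_I)\le30pL/b\le L^{-1/2}.$$

If $T_I\ne\emptyset$, call $\frac12q+\frac12q(\,\cdot\mid T_I)$ a successor of $q$. Since $p\ge s/L^3$, there are at most $\binom{m+p}{p}\le(2em/p)^p\le e^{2pL}$ successors. The list consists of the decompositions attached to all vectors reached from the uniform one in at most $16L/\ln L$ steps. Its length is at most $e^{3pL\cdot16L/\ln L}\le e^{48b}$.

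Fix $S$ and start from the uniform $q$. Build $I$ by adding rows for as long as some row increases

$$\sum_{j\in S}\min\Big\{2,\sum_{i\in I}\psi_{ij}\Big\}$$

by more than $2|S|/p$. This stops with $|I|\le p$. For $j\notin T_I$, adding one more row is unaffected by the truncation at 2. Therefore $\sum_{j\in S\setminus T_I}\psi_{ij}\le2|S|/p$ for every $i$. If $|S\cap T_I|\le|S|/2$, then $S'=S\setminus T_I$ satisfies (10).

Otherwise pass to the successor and repeat. All weights are multiplied by at least $1/2$, and those in $T_I$ by at least $\sqrt L/2$. So $|S|^{-1}\sum_{j\in S}\ln q_j$ increases by at least $\frac14\ln L-\ln2\ge\frac18\ln L$. It starts at $-\ln m$ and never exceeds $-\ln|S|$. Since $\ln(m/|S|)\le2L$, there are at most $16L/\ln L$ such steps. ∎

**Proposition 8 (Covering numbers under small minors)** *For every $1\le s\le m$ and every $m\times m$ matrix $R$ with $\Pi_s(R,1)=1$,*

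$$\mathcal N\big(C\omega(L)/s,\,R\big)\le C^s.$$

**Proof** If $s\le L$, one ball suffices. By Proposition 3, the absolutely convex hull of any $s$ columns is covered by $C^s$ balls of radius $CL/s$. If $L<L_0$, divide the columns into at most $e^{L_0}$ groups of at most $s$ and add the covers. So assume $L_0\le L<s$.

Put $\kappa=(1-\gamma/8)^{-1}$ and $\ell_i=4s\kappa^i/(\gamma L)$. Let $\Sigma_i$ consist of the vectors of $B_1$ with at most $\ell_i$ nonzero entries. For $i\ge1$ we construct finite sets $Z_i\ni0$ such that

$$R\Sigma_i\subset R\Sigma_{i-1}+Z_i+\epsilon_iB_\infty. \tag{12}$$

Only $\alpha\in\Sigma_i\setminus\Sigma_{i-1}$ need be considered, and for these Proposition 6 produces $\alpha'\in\Sigma_{i-1}$.

If $\kappa^i>\sqrt{\ln L}$, use (7) with $R'=R$, $b=s$ and $S'=S$. This gives (12) with $Z_i=\{0\}$ and

$$\epsilon_i\le C\big(L^{3/2}\kappa^{-i}+L\kappa^{-i/2}\big)/s.$$

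If $\kappa^i\le\sqrt{\ln L}$, put $b_i=\lfloor s\kappa^{-i/2}/2\rfloor$. For $L_0$ large, $b_i\ge s\kappa^{-i/2}/4\ge\ell_i$. Apply Proposition 7 with $b=b_i$ to the set $S$ of Proposition 6. It supplies $R=H+R'$ and $S'$ for which (8) applies with

$$h\le CL\kappa^{3i/2}/\ln L\le CL.$$

Write $R\alpha=R\alpha'+H(\alpha-\alpha')+R'(\alpha-\alpha')$. The last term has norm at most $C\sqrt h/\ell_i$. Let $Z_i$ consist of zero and the centres of the covers (9) for all $H$ in the list. Then (12) holds with $|Z_i|\le C^{b_i}$ and

$$\epsilon_i\le C\big(\omega(L)\kappa^{-i/4}+L\kappa^{i/2}\big)/s.$$

Summing the geometric series over the two ranges gives $\sum_i\epsilon_i\le C\omega(L)/s$ and $\prod_i|Z_i|\le C^s$.

Finally, $\ell_0\le s$, and there are at most $(em/\ell_0)^{\ell_0}\le e^{2L\ell_0}\le C^s$ supports of size $\lfloor\ell_0\rfloor$. So $R\Sigma_0$ is covered by $C^s$ balls of radius $CL/s$. Since $\Sigma_i=B_1$ for large $i$, iterating (12) completes the proof. ∎

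## 4 A Remark on Indefinite Kernels

The unusual form of $\omega$ might suggest a loss in the argument above. In fact it is attained by the adjacency matrix of a sparse random graph.

**Proposition 9 (Optimality of $\omega$)** *There are absolute constants $L_1,c>0$ with the following property. If $n\le m$, $L:=L_m(n)\ge L_1$ and $n\ge L^2$, then some symmetric $\{0,1\}$-valued kernel on $m$ points satisfies*

$$E_n(m,m)\ge\frac{cL^2}{n\ln L},\qquad\max_{r\le m}2^{-n/r}g_r\,\omega(L_m(r))\le\frac{L^2}{c\,n\ln L}.$$

*Moreover $E_n(m,m)\ge c\,\omega(L)\max_{r\le m}2^{-n/r}g_r$.*

**Proof** Note that $m=ne^{L-1}$, and put $m'=\lfloor m/2\rfloor$. Let $B$ be an $m'\times m'$ matrix with independent entries, equal to 1 with probability $1/n$ and to 0 otherwise. The kernel matrix is $K=\begin{pmatrix}0&B\\B^T&0\end{pmatrix}$, padded with zeros if $m$ is odd.

We first bound the eigenvalues. Let $h'=\lceil4L/\ln L\rceil$ and $r\le n$. An $r\times r$ submatrix of $K$ involves at most $r^2$ independent entries, each at most twice. The probability that some such submatrix contains $2rh'$ or more ones is at most

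$$\Big(\frac{em}r\Big)^{2r}\Big(\frac{er}{nh'}\Big)^{rh'}=\Big[e^{2L}\Big(\frac nr\Big)^{2-h'}\Big(\frac e{h'}\Big)^{h'}\Big]^r\le e^{-Lr}.$$

So with probability at least $3/4$ this happens for no $r\le n$. Then Hadamard's inequality gives $D_r(K)\le(2h')^{r/2}$, and Proposition 2 gives $g_r\le e\sqrt{2h'}/r$, for all $r\le n$. Both $g_r$ and $L_m(r)$ are nonincreasing in $r$. With (5) we obtain

$$\max_r2^{-n/r}g_r\le C\sqrt{h'}/n,\qquad\max_r2^{-n/r}g_r\,\omega(L_m(r))\le C\sqrt{h'}\,\omega(L)/n. \tag{13}$$

Next we construct a packing. Let $\ell=\lceil2n/L\rceil$ and $h=\lfloor L/(4\ln L)\rfloor\le\ell/2$. A random $\ell$-subset of the $m'$ columns meets a given one in more than $\ell/2$ elements with probability at most $2^\ell(\ell/m')^{\ell/2}\le e^{-L\ell/2}\le e^{-n}$. Hence we can fix $2^n+1$ such subsets with $|J\setminus J'|\ge\ell/2$ for any two of them.

For a given pair, a row of $B$ has exactly $h$ ones in $J\setminus J'$ and none in $J'$ with probability at least

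$$\Big(\frac{\ell}{2hn}\Big)^h\Big(1-\frac1n\Big)^{2\ell}\ge\tfrac12L^{-2h}\ge\tfrac12e^{-L/2}.$$

The probability that no row does so is at most $\exp(-m'e^{-L/2}/2)\le e^{-3n}$. There are at most $4^n$ pairs. So with probability at least $3/4$, all the vectors $B1_J/\ell$ are at least $h/\ell$ apart in $\ell_\infty$. In that case $e_n(K)\ge h/(2\ell)\ge cL^2/(n\ln L)$. Together with (13) this proves all three claims. ∎

The choice $n=\lceil\sqrt m\,\rceil$ gives a gap of order $(\ln m)^{3/2}/\sqrt{\ln\ln m}$.

## 5 Bounds from the Spectrum of the Kernel

**Theorem 10 (Two-Sided Bounds for Linear Programming Machines)** *Let $k$ be a bounded symmetric kernel. Let $n\ge0$, $m\ge1$, $1\le M\le\infty$ and $\rho=\min(m,M)$. Then*

$$E_n(m,M)\ge\max_{1\le r\le\rho}2^{-n/r}g_r, \tag{14}$$

$$E_n(m,m)\le C\max_{1\le r\le m}2^{-n/r}g_r\,\omega(L_m(r)). \tag{15}$$

*If $k$ is positive semidefinite, then also*

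$$E_n(m,M)\le C\max_{1\le r\le\rho}2^{-n/r}g_r\,r\,\theta_m(r)\theta_M(r). \tag{16}$$

Taking $\mathcal X$ to be the sample gives a two-sided estimate for each individual kernel matrix. The weight $r\theta_m(r)\theta_M(r)$ is at most $L_m(r)$ when $M=m$, and at most $\sqrt{rL_m(r)}$ when $M=\infty$.

**Proof** For an $r\times r$ kernel matrix $Z$, the set $ZB_1$ has volume $2^r|\det Z|/r!$. A cover by $2^n$ cubes of side $2\epsilon$ therefore forces $2^n\epsilon^r\ge|\det Z|/r!$. Proposition 2 now gives (14).

For the upper bounds we may assume $M<\infty$, since $\theta_M\le1$. Fix an $m\times M$ kernel matrix $K$.

- For (15), let $M=m$, $\bar K=K$ and $\vartheta(r)=\omega(L_m(r))/r$.
- For (16), let $\bar K$ be the kernel matrix of all $m+M$ points, and $\vartheta=\theta_m\theta_M$.

In both cases $\vartheta$ is nonincreasing, $\vartheta\ge\theta_m\theta_M$ and $\vartheta(1)\ge1$. By (5) there is an absolute $c_0\in(0,1)$ with $\vartheta(r')\ge c_0\vartheta(r)$ whenever $r\le r'\le\min(4r,\rho)$. Writing $D_r=D_r(\bar K)$, we claim that

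$$\mathcal N(C_1\epsilon,K)\le\max_{0\le r\le\rho}D_r\big(C_1\vartheta(r)/\epsilon\big)^r \tag{17}$$

for all $\epsilon>0$. Here $C_1$ is absolute and the term $r=0$ is 1.

Let $u$ maximize $D_r(\vartheta(r)/\epsilon)^r$ over $0\le r\le\rho$, and call the maximum $P$. If $u=0$, then $D_1\le\epsilon$ and one ball suffices. Otherwise put $t_0=\epsilon/\vartheta(u)$. Then

$$D_u/t_0^u=P,\qquad D_r/t_0^r\le c_0^{-4u}P\quad\text{for }r\le\min(4u,\rho).$$

It is enough to show $\mathcal N(C\epsilon,K)\le C^uP$. If $\rho\le4u$, this follows from Proposition 3 with $H=K$, $s=\rho$ and $t=t_0$.

If $\rho>4u$, take $s=2u$ and $t=c_0^{-4}t_0$. For $s<r\le2s$,

$$D_r/t^r\le c_0^{4r-4u}P\le c_0^{4u}P=D_u/t^u.$$

So Proposition 4 applies to $\bar K$. Restricting to the rows and columns of $K$ gives $K=H+R$, and Proposition 3 gives $\mathcal N(C\epsilon,H)\le C^uP$.

It remains to see that $\mathcal N(Ct\vartheta(s),R)\le C^s$, because $t\vartheta(s)\le C\epsilon$. In the case of (15) this is Proposition 8 applied to $R/t$. In the case of (16), $R$ is a block of a positive semidefinite matrix with diagonal entries at most $t$. Hence $R=tUV$ with $V:\ell_1^M\to\ell_2$ and $U:\ell_2\to\ell_\infty^m$ of norm at most one, and we apply Proposition 1 to both factors. This proves (17).

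By Proposition 2, the right side of (17) is at most $2^n$ once $\epsilon>2C_1\max_r2^{-n/r}g_r\,r\vartheta(r)$. This gives (15) and (16). ∎

Proposition 9 shows that (15) is optimal. For (16), take the inner product kernel on the unit ball of $\ell_2$, which has $g_r=1/r$. Schütt [13] proved that for $1\le n\le m$ the identities $\ell_1^m\to\ell_\infty^m$ and $\ell_2^m\to\ell_\infty^m$ have entropy numbers of order $\theta_m(n)^2$ and $\theta_m(n)$. By (5), the bound (16) is therefore attained up to a constant for both $M=m$ and $M=\infty$.

We next recover (2), including for indefinite kernels.

**Proposition 11 (Kernels with a scaling operator)** *Under the assumptions of (2), for $1\le n\le\min(m,M)$ and $t\ge0$,*

$$E_t(m,M)\le Ce_t(A^2),\qquad E_{n+t}(m,M)\le C\theta_m(n)\theta_M(n)\,e_t(A^2).$$

**Proof** The vectors $(\pm\sqrt{|\lambda_j|}\,\phi_j(x)/A_{jj})_j$ lie in $B_2$. Thus every kernel matrix of $k$ is also one of the positive semidefinite kernel $\bar k(w,w')=\langle w,A^2w'\rangle$ on $B_2$.

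Let $\pi_r$ be the supremum of the products of $r$ diagonal entries of $A^2$ with distinct indices. Cauchy–Binet and Cauchy–Schwarz give $D_r(\bar k)\le\pi_r$. Comparing volumes gives $2^{-t/r}\pi_r^{1/r}\le e_t(A^2)$. By Proposition 2, $2^{-t/r}\,r\,g_r(\bar k)\le e\cdot e_t(A^2)$. Insert this in (16) and use (5). ∎

The paper [15] also considers Lipschitz kernels with centres in a compact subset of a finite dimensional space. For such kernels we can treat all of $\mathcal F$, with no dependence on the sample size. From here on, the constants implied by $\lesssim$ and $\asymp$ may depend on $k$ and $\mathcal X$.

**Proposition 12 (Entropy numbers in the uniform norm)** *Let $k\ne0$ be symmetric and Lipschitz on a compact set $\mathcal X\subset\mathbb R^d$, and put $G_n=\sup_r2^{-n/r}g_r$. Then*

$$G_n\le e_n(\mathcal F,L_\infty)\lesssim G_n\,\omega\big(\ln(e+1/G_n)\big).$$

*If $k$ is positive semidefinite, $\omega(L)$ can be replaced by $L$.*

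**Proof** The lower bound follows from (14). For $\delta>0$ take a $\delta$-net of $\mathcal X$ with $m\lesssim(1+1/\delta)^d$ points. Moving all centres and arguments to their nearest net points shows that

$$e_n(\mathcal F,L_\infty)\lesssim E_n(m,m)+\delta. \tag{18}$$

Choose $\delta=G_n$ and apply (15) or (16). ∎

**Proposition 13 (Polynomial Decay)**

*(i) If $k$ is bounded and symmetric with $g_r\asymp r^{-a}$, then for $1\le n\le m$,*

$$n^{-a}\lesssim E_n(m,m)\lesssim n^{-a}\omega(L_m(n)).$$

*(ii) Let $k$ be as in Proposition 12. Suppose its eigenfunction expansion for some Borel probability measure holds on $\mathcal X$, with $|\phi_j|\le C_k$ and $|\lambda_j|\asymp j^{-a}$, $a>1$. Then*

$$n^{-a}\lesssim e_n(\mathcal F,L_\infty)\lesssim n^{-a}\ln(en).$$

*In contrast, for $n\le m$ the right side of (2) is $\gtrsim(n+t)^{1/2-a}$ for every admissible $A$.*

**Proof** Part (i) follows from (14), (15) and (5).

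For (ii), push the measure forward to finer and finer nets. The corresponding step kernels converge uniformly to $k$, so their eigenvalues converge. Hence $G_n\ge g_n/2\ge|\lambda_n|/2$.

Every kernel matrix of $k$ is also one of the positive semidefinite kernel $\bar k(w,w')=\sum_j|\lambda_j|w_jw'_j$ on $[-C_k,C_k]^{\mathbb N}$. For any measure, the terms $j\le r$ give an operator of rank at most $r$, and the remaining terms give one of trace $\lesssim r^{1-a}$. So the $2r$-th eigenvalue is $\lesssim r^{-a}$, and $g_r(\bar k)\lesssim r^{-a}$. Apply (16) to $\bar k$, and then (18) with $\delta=n^{-a}$.

Finally, the normalization of $A$ forces at least $r$ diagonal entries of $A^2$ to be at least $C_k^2\sum_{j\ge r}|\lambda_j|$. Therefore $e_r(A^2)\ge\frac12\pi_r^{1/r}\gtrsim r^{1-a}$. Take $r=n+t$ and use $e_t(A^2)\ge e_r(A^2)$. ∎

The last estimate also shows that the decay exponent printed in [15, Proposition 8] is too large by $1/2$. Part (ii) is close to the setting of [16] and is included for comparison with (2). Part (i) needs no condition on eigenfunctions and allows $a\le1$.

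## 6 Discussion

Once the measure is allowed to vary, the eigenvalues control the capacity of a linear programming machine from both sides. Bounded eigenfunctions and summable eigenvalues are not needed. Positivity of the kernel matters by a definite amount: without it, the worst case gap grows from $\ln m$ to $(\ln m)^{3/2}/\sqrt{\ln\ln m}$. For Lipschitz kernels, Proposition 12 can be inserted in the uniform convergence inequality of [15] in place of the bound used there.

Two limitations remain. Our constants are absolute but not optimized, whereas [15] gives small explicit ones. Also, for indefinite kernels we have found the exact gap only when $M=m$. For finite $M$, the bound (15) applies with $\max(m,M)$ in place of $m$, but we do not claim that this is optimal when the two are very different.
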